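\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\title{Oriented Projective Shapes of Solid Objects from Planar Photographs:\\
Positive Depth, Recovery Under Arbitrary Noise Laws, and Frame-Free MANOVA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An extrinsic mean of 3D reconstructions need not be the shape of the object that
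was photographed. We study the object's own oriented projective shape (OPS),
observed through 2D photographs taken by unknown cameras. The landmark errors are
centered. They may have any size, their unknown laws may change with the camera,
and they may be dependent along an unknown sparse graph. For almost every object
with enough landmarks, 41 when the errors are independent, we prove that the OPS
is identified up to mirror image and is root-$n$ estimable. This holds for every
camera distribution except those whose centers lie on one line through a
landmark, a configuration that is ambiguous even without noise. Orientation is
essential: if landmarks may lie behind the camera, any two objects can produce
identically distributed photographs, however many landmarks they have. The proof
uses positive depth to express the algebraic constraints on one noise-free image
as expectations over noisy images. We derive frame-free multisample tests for
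equality of true shapes, one with finite-sample level and one with a chi-square
limit, and extend the identification principle to all dimensions and to linear
models of shape populations.
\end{abstract}

\section{Introduction}
Two noise-free photographs generally determine the projective shape (PS) of a
solid landmark configuration \cite{HZ}. Statistical projective shape analysis
builds on this fact by reconstructing an object repeatedly and averaging the
reconstructions \cite{MP,PLS}. Alamoudi, Paige, and Patrangenaru \cite{APP}
develop a MANOVA of this kind for oriented projective shapes (OPS), which retain
the information that landmarks lie in front of the camera \cite{Hartley,Stolfi}.
They note that their analysis depends on a projective frame, and their data do
not decide whether OPS has an advantage over PS. Moreover, the mean of a
reconstruction depends on the cameras and on the errors. A test may therefore
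separate two samples taken from the same object.

The objective of this article is inference on the shape of the object itself.
Each photograph brings eleven unknown camera parameters and an unknown error
distribution, so this is an incidental parameter problem \cite{NS}. Its
difficulty is the loss of depth. For a planar object, a camera multiplies all
determinants of three homogeneous landmarks by one scalar. For a solid object,
each determinant depends on the camera center in a different way.

Consistency of mean similarity shapes was studied in \cite{KM97}. Consistent
two-view estimators are known when the number of points grows and the error
covariance is known up to scale \cite{KMV,Zeng}. General identification theorems
assume noise independent of the signal \cite{GLL}, injective conditional
operators \cite{HS}, or finitely many latent values \cite{AMR}. None of these
assumptions is made here. For affine cameras the problem is one of linear factor
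analysis \cite{AR}, and we borrow from that subject the use of some measurements
as instruments for others \cite{Madansky}. The new point is that, under
perspective projection, positive depths make such instruments effective for
\emph{every} camera distribution.

Section~\ref{sec:model} specifies the model and shows that identification fails
without orientation. Section~\ref{sec:repro} proves the reproducing formula that
removes the noise. The main results, Theorems~\ref{thm:main} and~\ref{thm:dep},
give identification with a global Lipschitz bound. Section~\ref{sec:tests}
derives estimators and tests. Section~\ref{sec:ext} treats other dimensions,
shape populations, and the seven-landmark design of \cite{APP}.

\section{Oriented Cameras and Segre Means}\label{sec:model}
\subsection{Objects and Images}
An \emph{object} is a tuple $X=(x_1,\ldots,x_k)$, $k\ge6$, of vectors in an open
half-space of $\R^4$, any four of which are linearly independent. Cartesian
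landmarks $p_j\in\R^3$ correspond to $x_j=(p_j,1)$. Two objects have the same PS
if $x_j'=s_jHx_j$ with $H\in GL(4,\R)$ and $s_j\ne0$. They are \emph{equivalent}
if the $s_j$ can be taken positive. An equivalence class is an OPS together with
its mirror image. The two have the same set of images as defined below, and
fixing the sign of the frame determinant, as in \cite{APP}, selects one of them.

Put $U=(x_1\ x_2\ x_3\ x_4)$. Let $\sigma$ be the sign vector of $U^{-1}x_5$, and
let $z_j$, $j\ge6$, be the normalization of
$(U\operatorname{diag}(U^{-1}x_5))^{-1}x_j$. The pair $(\sigma,z)$ gives smooth
coordinates for equivalence classes and admits a smooth choice of representative
\cite[Proposition~2.1]{APP}. We use the bounded distance
\[
 \Delta(X,X')=\norm{\sigma-\sigma'}+\norm{z-z'}.
\]
Its minimum over sign changes of the $x_j'$ is denoted by $\Delta_0(X,X')$ and
compares projective shapes. If $\epsilon_n\to0$, then
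$\Delta(X,X_n)=O(\epsilon_n)$ exactly when $X_n$ is equivalent to a tuple
$X+O(\epsilon_n)$. The choice of frame thus affects only the constants below.

A \emph{camera} for $X$ is a $3\times4$ matrix $P$ of rank three whose
\emph{depths} $d_j=(Px_j)_3$ are nonzero. It is \emph{oriented} if all depths are
positive. Its image $y(P)\in(\R^2)^k$ is given by
\[
 \tilde y_j=(y_j,1)=Px_j/d_j .
\]
Its \emph{center} $c(P)\in\R^4$ is the vector of signed $3\times3$ minors of $P$.
The center spans $\ker P$, so it is never proportional to a landmark.

\subsection{The Error Model}
Let $S(y)=\tilde y_1\otimes\cdots\otimes\tilde y_k$ be the Segre embedding. A
polynomial $F(y)$ is \emph{multi-affine} if it is affine in each $y_j$. We
identify it with its coefficients, so that $F(y)=\ip{F}{S(y)}$.

A \emph{photograph} of $X$ is a random element $Y$ of $(\R^2)^k$, accompanied by
an unobserved camera $P$ with law $\Pi$, such that
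\[
 E(Y_j\mid P)=y_j(P),\qquad E\norm{S(Y)}^2<\infty .
\]
The errors are called \emph{independent} if the $Y_j$ are conditionally
independent given $P$. Their conditional laws are otherwise arbitrary. In this
case the \emph{Segre mean} $\tau=ES(Y)$ satisfies
\begin{equation}\label{eq:tau}
 \tau=\int S(y(P))\,d\Pi(P).
\end{equation}
Let $C_X$ be the convex hull, and $V_X$ the linear span, of the tensors $S(y(P))$
over all oriented cameras. If $\Pi$ is carried by oriented cameras, then
$\tau\in C_X$. The set $C_X$ depends only on the equivalence class of $X$. The
space $V_X$ depends only on its PS, since a rational function of $P$ that
vanishes on an open set vanishes identically.

\begin{remark}[Means of reconstructions]
Suppose an algorithm uses a fixed finite set of cameras and is exact on
noise-free images $y$ of $X$ and $y'$ of a nearby object $X'$. Independently for
each image point, let $Y_j=y_j'$ with probability $1-\eta$, and
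$Y_j=y_j-(1-\eta)(y_j'-y_j)/\eta$ otherwise. These are photographs of $X$, but
the extrinsic mean of the reconstruction tends to the shape of $X'$ as
$\eta\to0$. Averaging reconstructions is therefore inconsistent in this model.
\end{remark}

\subsection{The Role of Orientation}
\begin{theorem}[No identification without orientation]\label{thm:no}
Let $X,X'$ be any two objects with the same number of landmarks, let
$\Pi_0,\Pi_0'$ be compactly supported camera laws for them, and let $0<\eta<1$.
There are finitely supported laws $\Pi_1,\Pi_1'$ of cameras, not necessarily
oriented, and bounded independent errors, such that photographs of $X$ under
$(1-\eta)\Pi_0+\eta\Pi_1$ and of $X'$ under $(1-\eta)\Pi_0'+\eta\Pi_1'$ have the
same distribution.
\end{theorem}
\begin{proof}
Let $K$ be the convex hull of $S(y(P))$ over all cameras for $X$. Suppose a
multi-affine $F$ is nonnegative on all their images. Then
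$N(P)=F(y(P))\prod_jd_j$ is a form of degree $k$, and $N\prod_jd_j\ge0$
everywhere. The product of depths changes sign at a generic point of each
hyperplane $d_j=0$, so $N$ vanishes on these $k$ distinct hyperplanes. Hence $N$
is a constant multiple of $\prod_jd_j$, and $F$ is constant on the images. By the
separation theorem, $K$ equals its affine hull.

Shrinking an image toward the origin shows that $S(0)\in K$. If $\tau_0$ is the
Segre mean of $\Pi_0$, then $\{S(0)-(1-\eta)\tau_0\}/\eta$ lies in $K$, so it is
the Segre mean of a finitely supported $\Pi_1$. The same construction applies to
$X'$, and both mixtures have Segre mean $S(0)$.

Choose a triangle containing all image points of both mixtures. Given the camera,
move each $y_j$ independently to a vertex, with probabilities equal to its
barycentric coordinates. These errors are centered and bounded. The conditional
probability of each outcome is a multi-affine function of $y$, so the law of $Y$
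is determined by the Segre mean.
\end{proof}

From now on, all camera laws are carried by the open set of oriented cameras, and
supports are taken within that set.

\section{A Reproducing Formula for Noise-Free Images}\label{sec:repro}
Call $X$ \emph{regular} if $k\ge41$ and no nonzero quartic form on $\R^4$
vanishes at 35 of its landmarks. Quartics form a space of dimension 35. Hence
almost every object with $k\ge41$ is regular, and evaluations of quartics at any
35 landmarks of a regular object are linearly independent. In addition,
\begin{equation}\label{eq:quadric}
 \text{no nonzero quadratic form vanishes at 26 landmarks,}
\end{equation}
since it could be multiplied by a quadric through nine further landmarks.

For a multi-affine $F$ in the variables $y_j$, $j\in B$, call
$N_F(P)=F(y(P))\prod_{j\in B}d_j$ its \emph{numerator on $B$}. Let
$\mathfrak a_j\subset\R[P]$ be the ideal generated by the entries of $Px_j$. The
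numerators on $B$ are exactly the forms of degree $|B|$ in
$\prod_{j\in B}\mathfrak a_j$. We use two facts about ideals generated by linear
forms. The first is the decomposition of Conca and Herzog \cite[Section~3]{CH}:
\begin{equation}\label{eq:CH}
 \prod_{j\in B}\mathfrak a_j=\bigcap_{\emptyset\ne T\subseteq B}\mathfrak a_T^{|T|},
 \qquad \mathfrak a_T=\sum_{j\in T}\mathfrak a_j .
\end{equation}
The second is that the Hilbert series of the product depends only on the
dimensions of the zero sets of the $\mathfrak a_T$
\cite[Corollary~4.2]{Derksen}. Here these dimensions are $12-3\min(|T|,4)$.
Consequently, for fixed $B$ and $k$,
\begin{equation}\label{eq:rank}
 \text{the rank of $F\mapsto N_F$ and the dimension of $V_X$ do not depend on $X$.}
\end{equation}

\begin{lemma}[Squares among numerators]\label{lem:square}
\emph{(a)} Let $X$ be regular, let $A$ be a set of eight labels, and let $P_0$ be
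a camera. There are a set $B$ of 32 labels, disjoint from $A$, and a quartic
$\phi$ vanishing at $x_j$, $j\in B$, with $\phi(c(P_0))\ne0$.

\emph{(b)} For any object, any quartic $\phi$ vanishing at a set $B$ of 32
landmarks, and any form $N$ of degree eight, $\phi(c(P))^2N(P)$ is a numerator on
$B$.
\end{lemma}
\begin{proof}
(a) Take 33 labels outside $A$. Their evaluation functionals on quartics are
independent, so the spans of their 32-element subsets have intersection $\{0\}$.
Evaluation at $c(P_0)$ therefore lies outside one of these spans.

(b) The form has degree $24+8=32$, and we check \eqref{eq:CH}. If $Px_j=0$ with
$j\in B$, then $c(P)$ is a multiple of $x_j$, so $\phi(c)\in\mathfrak a_j$. If
$|T|$ is two or three, a matrix annihilating the landmarks in $T$ has rank at
most two. The entries of $c$ then lie in $\mathfrak a_T$, and
$\phi(c)^2\in\mathfrak a_T^8$. If $|T|\ge4$, then $\mathfrak a_T$ contains all
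entries of $P$, so $\mathfrak a_T^{|T|}$ contains every form of degree 32.
\end{proof}

\begin{theorem}[Reproducing formula]\label{thm:repro}
Let $Y$ be a photograph of a regular object with independent errors. For every
$P_0\in\supp\Pi$ and every set $A$ of eight labels, there is a multi-affine $G$
in the labels outside $A$ such that
\begin{equation}\label{eq:repro}
 E\{F(Y)G(Y)\}=\ip{FG}{\tau}=F(y(P_0))
\end{equation}
for every multi-affine $F$ in the labels of $A$.
\end{theorem}
\begin{proof}
Choose $B$ and $\phi$ by Lemma~\ref{lem:square}. For a multi-affine $F'$ on $A$,
let $G_{F'}$ have numerator $\phi(c)^2N_{F'}$ on $B$. The product $FG_{F'}$ is
multi-affine because $A$ and $B$ are disjoint. By \eqref{eq:tau},
\[
 \ip{FG_{F'}}{\tau}
 =\int N_F(P)N_{F'}(P)\,\frac{\phi(c(P))^2}{\prod_{j\in A\cup B}d_j}\,d\Pi(P).
\]
The depths are positive, so the right side is a positive semidefinite bilinear
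form in $(F,F')$ on a finite-dimensional space. If $F$ is in its null space, then
$N_F=0$ almost surely on a neighborhood of $P_0$, and continuity gives
$F(y(P_0))=0$. The functional $F\mapsto F(y(P_0))$ is therefore represented by
some $F'$. Take $G=G_{F'}$.
\end{proof}

The weight $G$ depends on $X$ and $\Pi$. It is needed only in proofs and is never
estimated.

\section{Identification and Stability}\label{sec:main}
\subsection{Noise-Free Rigidity}
Call $\Pi$ \emph{critical} if the centers of all cameras in its support lie on
one projective line through a landmark. In particular, two camera positions
whose joining line misses the landmarks give a noncritical law. The next lemma is
a form of the classical reconstruction theorem \cite{HZ} that allows a degenerate
competitor, together with its infinitesimal version.

\begin{lemma}\label{lem:rigid}
Let $X$ be regular and $\Pi$ noncritical.

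\emph{(a)} Let $x_1',\ldots,x_k'$ be nonzero vectors, with at most $rk/4$ of them
in any subspace of dimension $r$. Suppose that for each $P\in\supp\Pi$ there is
$P'\ne0$ with $P'x_j'\in\R Px_j$ for all $j$. Then $x_j'=s_jHx_j$ with
$H\in GL(4,\R)$ and $s_j\ne0$.

\emph{(b)} Let $v_1,\ldots,v_k\in\R^4$. Suppose that for each $P\in\supp\Pi$
there is $\dot P$ with $\dot Px_j+Pv_j\in\R Px_j$ for all $j$. Then there is a
matrix $H$ with $v_j\in Hx_j+\R x_j$ for all $j$.
\end{lemma}
\begin{proof}
Take $P,Q\in\supp\Pi$ with distinct centers. After left multiplication by
invertible matrices, their rows are $(\xi,\eta,\alpha)$ and $(\xi,\eta,\beta)$,
where $\xi,\eta,\alpha,\beta$ is a basis of linear forms. The baseline
$\xi=\eta=0$ contains at most two landmarks. We first prove both conclusions for
the landmarks off this line.

For (a), write $P'x_j'=s_jPx_j$ and $Q'x_j'=t_jQx_j$. At least $k/4>4$ of the
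$s_j$ are nonzero, so $P'$ has rank three. Its kernel is then one-dimensional,
and at least $3k/4>26$ of the $s_j$ are nonzero. Likewise $Q'$ has rank three.
The row spaces of $P'$ and $Q'$ share a two-dimensional subspace. This gives
independent forms $a_1,a_2$ in the row space of $P$, and independent forms
$b_1,b_2$ in that of $Q$, with
\[
 s_ja_i(x_j)=t_jb_i(x_j),\qquad i=1,2 .
\]
The quadric $a_1b_2-a_2b_1$ vanishes at $x_j$ whenever $s_j\ne0$, so it is zero
by \eqref{eq:quadric}. Unique factorization gives $b_i=\lambda a_i$ with
$\lambda\ne0$. Thus $a_1,a_2$ span the same space as $\xi,\eta$, and
$s_j=\lambda t_j$ off the baseline. Append $\lambda$ times the third row of $Q'$
to $P'$. The resulting matrix sends $x_j'$ to $s_j(\xi,\eta,\alpha,\beta)(x_j)$
off the baseline. It is onto and hence invertible, which gives the conclusion
for these labels.

For (b), write $\dot Px_j+Pv_j=s_jPx_j$ and $\dot Qx_j+Qv_j=t_jQx_j$. Subtracting
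the first two coordinates gives $(s_j-t_j)(\xi,\eta)(x_j)=(a_1,a_2)(x_j)$ for
linear forms $a_1,a_2$. By \eqref{eq:quadric}, $a_1\eta=a_2\xi$. Hence
$(a_1,a_2)=\lambda(\xi,\eta)$, and $t_j=s_j-\lambda$ off the baseline. For these
labels, $(\xi,\eta,\alpha,\beta)(v_j-s_jx_j)$ is a fixed linear function of
$x_j$, as required.

Since $\Pi$ is noncritical, every landmark is off some baseline. A matrix having
five landmarks as eigenvectors is scalar. The matrices $H$ obtained from two
baselines are therefore proportional in (a), and differ by a scalar matrix in
(b). One matrix thus serves for all labels.
\end{proof}

\subsection{Independent Errors}
\begin{theorem}[Recovery under arbitrary noise laws]\label{thm:main}
Let $\tau$ be the Segre mean of a photograph of a regular object $X$, with camera
law $\Pi$ and independent errors.

\emph{(a)} If $\Pi$ is noncritical, there are $\kappa>0$ and a neighborhood
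$\mathcal U$ of $\tau$ in $V_X$ such that, for all $t\in\mathcal U$ and all
objects $X'$,
\begin{equation}\label{eq:stable}
 \dist(t,C_{X'})\ge\kappa\,\Delta(X,X'),\qquad
 \dist(t,V_{X'})\ge\kappa\,\Delta_0(X,X').
\end{equation}
In particular, no inequivalent object can produce the same distribution of
photographs, whatever its camera law and independent errors.

\emph{(b)} If $\Pi$ is critical and compactly supported, there are objects with a
different PS that have exactly the same noise-free images.
\end{theorem}
\begin{proof}
For (b), move the landmark slightly along the line containing the centers. Its
images are unchanged, and its depths stay positive by compactness. The PS changes
because five other landmarks are fixed.

For (a), let $L(X',y)$ be the $2k\times12$ matrix of the linear map
\[
 P'\longmapsto\bigl((P'x_j')_i-y_{ji}(P'x_j')_3\bigr)_{j\le k,\ i\le2}.
\]
Its kernel consists of the $P'$ with $P'x_j'\in\R\tilde y_j$ for all $j$. For a
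set $J$ of twelve rows belonging to at most eight labels, let $F_{J,X'}(y)$ be
the corresponding minor. These are standard resectioning constraints; see
\cite{CDL}. Each is polynomial in $X'$ and vanishes on the images of $X'$. It is
multi-affine, since the parts of the two rows of label $j$ that depend on $y_j$
are multiples of a single vector.

Suppose the first inequality fails. Then there are $t_n\to\tau$ in $V_X$ and
objects $X_n$ with
\[
 \epsilon_n=\dist(t_n,C_{X_n})<\Delta(X,X_n)/n .
\]
In particular $\epsilon_n\to0$. Given $J$ and $P\in\supp\Pi$, take $G$ from
Theorem~\ref{thm:repro}, with $A$ containing the labels of $J$. The multi-affine
polynomial $F_{J,X_n}G$ annihilates $V_{X_n}$. For any bounded representatives
$X_n$ it follows that
\begin{equation}\label{eq:small}
 \ip{F_{J,X_n}G}{t_n}=O(\epsilon_n).
\end{equation}
We pass to subsequences as needed.

\emph{Step 1: convergence of projective shapes.} Every object is equivalent to
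one consisting of unit vectors with $\sum_jx_jx_j^\top=(k/4)I_4$ \cite{Forster}.
This is the Tyler standardization used in \cite{KM12}. Choose such
representatives, and let $X_n\to X^\infty$. Taking the trace against an
orthogonal projector shows that a subspace of dimension $r$ contains at most
$rk/4$ of the $x_j^\infty$. By \eqref{eq:small} and \eqref{eq:repro},
$F_{J,X^\infty}(y(P))=0$ for all $J$ and all $P\in\supp\Pi$.

Some four of the $x_j^\infty$ are independent, and their eight rows in
$L(X^\infty,y(P))$ are independent. If this matrix had rank twelve, four more
rows would give a nonzero minor on at most eight labels. Its kernel is therefore
nontrivial, and Lemma~\ref{lem:rigid}(a) applies. We may now choose
representatives with
\[
 x_{n,j}=s_jx_{n,j}^*,\qquad s_j\in\{-1,1\},\qquad X_n^*\to X .
\]

\emph{Step 2: the signs.} Fix $P_0\in\supp\Pi$, and take $B,\phi$ from
Lemma~\ref{lem:square}(a). The evaluations at the landmarks in $B$ are
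independent, so there are quartics $\phi_n\to\phi$ vanishing at $x_{n,j}^*$,
$j\in B$. Write $d_{n,j}^*=(Px_{n,j}^*)_3$. For each label $i$,
Lemma~\ref{lem:square}(b) gives a multi-affine $G_{n,i}$ whose value on the
images of $X_n^*$ is
\[
 \phi_n(c)^2\,d_{n,i}^*\,(d_{n,1}^*)^7\Big/\prod_{j\in B}d_{n,j}^* .
\]
Choose it with least norm. By \eqref{eq:rank} and continuity of the pseudoinverse
at constant rank, $G_{n,i}$ converges to the corresponding polynomial $G_i$ for
$X$. We have $\ip{G_i}{\tau}>0$, because $G_i(y(P))$ is nonnegative for oriented
cameras and positive near $P_0$.

An oriented camera for $X_n$ gives the same image of $X_n^*$, with depths of
signs $s_j$. Hence $s_is_1(\prod_{j\in B}s_j)G_{n,i}$ is nonnegative on
$C_{X_n}$. Letting $n\to\infty$ gives $s_is_1\prod_{j\in B}s_j=1$ for every $i$.
All signs are therefore equal, and we may assume $X_n\to X$.

\emph{Step 3: the linear rate.} Normalize further so that $x_{n,j}=x_j$ for
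$j\le5$ and $x_{n,j}-x_j\perp x_j$ for all $j$. Put $h_n=\norm{X_n-X}>0$. Since
$\Delta(X,X_n)=O(h_n)$, we have $\epsilon_n=o(h_n)$. Let $(X_n-X)/h_n\to v\ne0$.
Subtract $\ip{F_{J,X}G}{t_n}=0$ from \eqref{eq:small}, divide by $h_n$, and apply
\eqref{eq:repro} to the limit. This gives
\begin{equation}\label{eq:deriv}
 F_{J,X+hv}(y(P))=O(h^2)\quad(h\to0)
\end{equation}
for all $J$ and all $P\in\supp\Pi$.

The kernel of $L(X,y(P))$ is $\R P$. Indeed, for $P'$ in the kernel, the quadrics
$P'x\times Px$ vanish identically by \eqref{eq:quadric}, which forces
$P'\in\R P$. Choose eleven independent rows, including those of labels
$1,\ldots,4$. Let $P(h)$ be the vector of cofactors of these rows of
$L(X+hv,y(P))$, scaled by a constant so that $P(0)=P$. Any other row applied to
$P(h)$ is a constant multiple of a minor on at most eight labels. By
\eqref{eq:deriv}, $L(X+hv,y(P))P(h)=O(h^2)$. Differentiating at zero gives the
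hypothesis of Lemma~\ref{lem:rigid}(b), so $v_j\in Hx_j+\R x_j$. Since
$v_1=\cdots=v_5=0$, the matrix $H$ is scalar. Since $v_j\perp x_j$, we obtain
$v=0$, a contradiction.

For the second inequality, use $V_{X_n}$ and $\Delta_0$ throughout, and replace
$X_n$ by $X_n^*$ instead of carrying out Step~2.
\end{proof}

\subsection{Errors with Unknown Dependence}
Errors at neighboring landmarks need not be independent. Call the errors
\emph{$D$-dependent} if there is a graph on the labels, of maximum degree at most
$D$, such that the $Y_j$ in every edge-free set are conditionally independent
given $P$. The graph is unknown, and $D=0$ is the independent case.

For a set $I$ of labels, let $X_I$ be the corresponding subobject. For a tensor
$t$, let $t_I$ consist of the coordinates indexed by monomials in $y_j$,
$j\in I$. Define
\[
 \rho(t,X')=\min_{\mathcal G'}\max_I\dist(t_I,C_{X_I'}),
\]
where $\mathcal G'$ ranges over graphs of maximum degree at most $D$, and $I$
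over their edge-free sets of size 41. This function is $1$-Lipschitz in $t$ and
involves no projective frame.

\begin{theorem}[Unknown dependence]\label{thm:dep}
Let $k\ge(2D+1)(2D+41)$, and let $\tau=ES(Y)$ for a photograph of $X$ with
$D$-dependent errors. Then $\rho(\tau,X)=0$. If $X$ is regular and $\Pi$ is
noncritical, there is $\kappa>0$ such that
$\rho(\tau,X')\ge\kappa\,\Delta(X,X')$ for all objects $X'$.
\end{theorem}
\begin{proof}
For the first assertion, use the true graph $\mathcal G$ and \eqref{eq:tau}. For
the second, suppose $\epsilon_n=\rho(\tau,X_n)<\Delta(X,X_n)/n$. We may assume
that one graph $\mathcal G'$ attains the minimum for all $n$. The union of
$\mathcal G$ and $\mathcal G'$ has maximum degree at most $2D$, so greedy
selection gives an edge-free set $I_0$ of size $2D+41$.

Let $I$ be any set of size 41 that is edge-free in the union. The object $X_I$ is
regular, and $\Pi$ is noncritical for it. By Theorem~\ref{thm:main}, some matrix
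$H_{n,I}$ and positive scalars carry $(X_n)_I$ to $X_I+O(\epsilon_n)$. If $I$ and
$I'$ share five labels, then $H_{n,I}H_{n,I'}^{-1}$ is a positive multiple of
$I_4+O(\epsilon_n)$, since a frame determines a transformation smoothly.

The 41-element subsets of $I_0$ are connected by such overlaps. Every label
outside $I_0$ forms an edge-free set with some 40 labels of $I_0$. One matrix
therefore serves for all labels, and $X_n$ is equivalent to $X+O(\epsilon_n)$.
This contradicts the choice of $X_n$.
\end{proof}

\section{Frame-Free Estimation and MANOVA}\label{sec:tests}
For independent groups $a=1,\ldots,g$, we observe $n_a$ i.i.d.\ photographs of an
object $X_a$. Camera laws, error laws, and dependence graphs may differ between
groups. In limits, $n_a/n\to\lambda_a>0$, where $n=\sum_an_a$. The hypothesis is
\[
 H_0:\ X_1,\ldots,X_g\text{ are equivalent}.
\]
Let $\hat\tau_a$ be the sample mean of $S(Y)$ in group $a$, and let $M$ bound
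$E\norm{S(Y)}^2$ in every group. When the recorded points lie in a known bounded
picture, such a bound is known.

\subsection{Finite-Sample Guarantees}
Let $\hat X_a$ minimize $\rho(\hat\tau_a,\cdot)$ to within $n_a^{-1/2}$. The
criterion is upper semicontinuous in the object, so a measurable choice can be
made from a countable dense set. Put
\[
 R_n=\inf_{X'}\sum_an_a\,\rho(\hat\tau_a,X')^2 .
\]

\begin{theorem}\label{thm:finite}
Suppose the errors are $D$-dependent and $k\ge(2D+1)(2D+41)$. Under $H_0$,
\[
 \Pr(R_n>gM/\alpha)\le\alpha
\]
for all sample sizes and all $\alpha\in(0,1)$. If the objects are regular and the
camera laws noncritical, this test is consistent against every fixed
alternative, and
\[
 E\,\Delta(X_a,\hat X_a)^2\le\frac{8M+2}{\kappa_a^2\,n_a},
\]
where $\kappa_a$ is the constant of Theorem~\ref{thm:dep} for group $a$.
\end{theorem}
\begin{proof}
Put $e_a=\norm{\hat\tau_a-\tau_a}$, so that $Ee_a^2\le M/n_a$. Under $H_0$ we
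have $R_n\le\sum_an_ae_a^2$, and Markov's inequality gives the level. By
Theorem~\ref{thm:dep},
\[
 \rho(\hat\tau_a,X')\ge\kappa_a\Delta(X_a,X')-e_a\quad\text{for all }X'.
\]
If $\Delta(X_a,X_b)>0$, the triangle inequality gives $R_n\to\infty$ in
probability. Taking $X'=\hat X_a$ and using $\rho(\hat\tau_a,X_a)\le e_a$ gives
$\kappa_a\Delta(X_a,\hat X_a)\le2e_a+n_a^{-1/2}$, which implies the risk bound.
\end{proof}

The order $n_a^{-1/2}$ is the same as in the parametric model with known cameras
and known Gaussian errors.

\subsection{A Chi-Square Statistic}
Let $\Theta$ be the manifold of projective shapes of objects, of dimension
$3(k-5)$. Embed it in a Euclidean space by listing the projectors $z_jz_j^\top$
for all ordered frames. Let $\Psi(t)\in\Theta$ minimize $\dist(t,V_\theta)$. Put
\[
 \hat\theta_a=\Psi(\hat\tau_a),\qquad
 \hat\Gamma_a=\Psi'(\hat\tau_a)\,\hat\Sigma_a\,\Psi'(\hat\tau_a)^\top,
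\]
where $\hat\Sigma_a$ is the sample covariance of $S(Y)$. With $\hat N_a$ the
orthogonal projector onto the normal space of $\Theta$ at $\hat\theta_a$, define
\[
 T_n=\inf_{\theta\in\Theta}\sum_an_a(\hat\theta_a-\theta)^\top
 (\hat\Gamma_a+\hat N_a)^{-1}(\hat\theta_a-\theta).
\]

\begin{theorem}\label{thm:chi}
Suppose the objects are regular, the camera laws noncritical, and the errors
independent. Suppose also that, in each group, all matrices $\cov(Y_j\mid P)$ are
nonsingular on an event of positive probability. Then $T_n$ is defined with
probability tending to one, and under $H_0$,
\[
 T_n\xrightarrow{d}\chi^2_{3(k-5)(g-1)} .
\]
If two objects have different projective shapes, $T_n\to\infty$ in probability.
\end{theorem}
\begin{proof}
By \eqref{eq:rank}, the orthogonal projector $O_\theta$ onto $V_\theta^\perp$ is
smooth in $\theta$. By \eqref{eq:stable}, the map $\theta\mapsto O_\theta\tau_a$
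has injective differential at its zero $\theta_a$, and is bounded away from zero
outside each neighborhood of $\theta_a$. The implicit function theorem shows that
$\Psi$ is uniquely defined and smooth near $\tau_a$. Hence
$\sqrt{n_a}(\hat\theta_a-\theta_a)$ is asymptotically normal, with covariance
$\Gamma_a=\Psi'(\tau_a)\cov(S(Y))\Psi'(\tau_a)^\top$ consistently estimated by
$\hat\Gamma_a$.

We check that $\Gamma_a$ is positive definite on the tangent space. Write
$\tau_a$ as a finite convex combination of tensors $S(y(P_i))$. Moving the object
while keeping the cameras and weights fixed gives a smooth family $t(\theta)$,
with constant-monomial coordinate one, such that $\Psi(t(\theta))=\theta$. Thus
$\Psi'(\tau_a)$ maps the remaining coordinates onto the tangent space. On those
coordinates $\cov(S(Y))$ is positive definite, because
$E\{S(Y)S(Y)^\top\mid P\}=\bigotimes_jE(\tilde Y_j\tilde Y_j^\top\mid P)$ is
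positive definite with positive probability.

The weight matrices therefore have positive definite limits, which proves the
last assertion. Under $H_0$, approximate minimizers lie within $O_p(n^{-1/2})$ of
the common shape, and $\Theta$ may be replaced by its tangent space with error
$o_p(1)$ in $T_n$. As in \cite[Theorem~4.1]{APP}, whitening turns the limit into
the squared distance of a standard normal vector in dimension $3(k-5)g$ from a
subspace of dimension $3(k-5)$.
\end{proof}

\section{Other Dimensions and Other Designs}\label{sec:ext}
\subsection{General Projections and Shape Populations}
Fix $1\le\ell<m$. The definitions extend to objects in $\R^{m+1}$, with any $m+1$
landmarks independent, and to full-rank cameras of size $(\ell+1)\times(m+1)$.

\begin{theorem}[Transfer from noise-free to noisy images]\label{thm:general}
There is $k_0(m,\ell)$ such that the following holds for $k\ge k_0$, almost every
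object $X$, every camera law $\Pi$, and all independent errors. If
$\tau\in C_{X'}$, then:

\emph{(i)} for each $P\in\supp\Pi$ there is $P'\ne0$ with $P'x_j'\in\R Px_j$ for
all $j$;

\emph{(ii)} if $X'$ has the PS of $X$, it is equivalent to $X$.

Thus, whenever the noise-free reconstruction equations \emph{(i)} determine the
PS, the noisy photographs determine the OPS up to mirror image.
\end{theorem}
\begin{proof}
Let $A$ be a set of $2m+2$ labels and $B$ its complement. Let $a$ be the least
integer with $\binom{a+m}{m}>|B|+m$, so that $a=O(k^{1/m})$. The generalized
trisecant lemma \cite{CC} states that the span of $b$ general points of an
irreducible nondegenerate $m$-dimensional variety in $\mathbb{CP}^r$ meets the
variety only in those points if $b+m\le r$. Apply it to the Veronese variety of
degree $a$. For almost every $X$ and every such $B$, the forms of degree $a$
vanishing at the landmarks in $B$ have no other common complex projective zero.

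Fix $P_0\in\supp\Pi$. Its kernel has dimension $m-\ell$ and contains no landmark.
Hence $m-\ell$ generic real forms of the above kind have no common nonzero root
in the complexified kernel. Let $\phi(P)$ be the resultant of these forms and the
$\ell+1$ rows of $P$. It has degree $(\ell+1)a^{m-\ell}=o(k)$, lies in
$\mathfrak a_j$ for each $j\in B$, and satisfies $\phi(P_0)\ne0$.

For large $k$, choose $u\ge0$ so that $\Phi=\phi^{2m}d_1^u$ has degree
$|B|-|A|$. We have $\Phi\in\mathfrak a_T^{|T|}$ for $|T|\le m$, and
$\mathfrak a_T$ contains all entries of $P$ for $|T|>m$. By \eqref{eq:CH},
$\Phi N$ is a numerator on $B$ for every form $N$ of degree $|A|$. Moreover
$\Phi\ge0$ on oriented cameras and $\Phi(P_0)>0$. The proof of
Theorem~\ref{thm:repro} now gives \eqref{eq:repro}, with $\Phi$ in place of
$\phi(c)^2$.

Consequently all maximal minors of $L(X',y(P_0))$ on at most $2m+2$ labels
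vanish. The $\ell(m+1)$ rows of any $m+1$ labels are independent, and full column
rank would be witnessed by $m+1$ further rows. This proves (i).

For (ii), we may take $x_j'=s_jx_j$ with $s_j=\pm1$. A polynomial with numerator
$\Phi d_id_1^{2m+1}$ on $B$ has positive pairing with $\tau$. On $C_{X'}$ it is
either zero or has the sign $s_is_1^{u+1}\prod_{j\in B}s_j$. All $s_i$ are
therefore equal.
\end{proof}

\begin{remark}[One photograph per subject]
Suppose each photograph shows a different subject, with landmarks
$p_j=\mu_j+\sum_{i=1}^rw_iv_{ji}$ and unknown subject-specific scores $w_i$. As
in nonrigid reconstruction \cite{HV}, this is a photograph of the fixed
configuration $(\mu_j,v_{j1},\ldots,v_{jr},1)\in\R^{3r+4}$, with the scores
absorbed into the camera. Theorem~\ref{thm:general} applies with $m=3r+3$ and
$\ell=2$. For almost every such model with enough landmarks, a competing object
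in $\R^{3r+4}$ that fits the noisy photographs must solve the reconstruction
equations of every noise-free one. Scores, cameras, and error laws may depend on
one another arbitrarily.
\end{remark}

\subsection{Seven Landmarks}
We return to $m=3$ and $\ell=2$. With the seven landmarks used in \cite{APP}, the
PS is identified for typical camera laws, but not for all noncritical ones.

\begin{proposition}\label{prop:seven}
Let $X$ be an object with $k=7$.

\emph{(a)} For $\tau$ outside a semialgebraic subset of codimension at least
three in the affine hull of $C_X$, the relation $\tau\in V_{X'}$ forces $X'$ to
have the PS of $X$.

\emph{(b)} For some noncritical camera law and independent errors, an object with
a different PS produces the same distribution of photographs.
\end{proposition}
\begin{proof}
(a) We use the classical six-point relation \cite{Quan}. Represent the projective
shapes of six landmarks of $X$ and $X'$ by $e_1,\ldots,e_4,(1,1,1,1)$, followed
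by $z$ and $z'$ respectively. With $[ijl]=\det(\tilde y_i,\tilde y_j,\tilde y_l)$,
put
\[
 F=\sum_{i<j\le4}\operatorname{sign}(ijlr)\,z_i'z_j'\,[ij6][lr5],
 \qquad\{i,j,l,r\}=\{1,2,3,4\}.
\]
By Laplace expansion, its numerator for $X$ is $q(c)=\det(z',z'\circ c,z,c)$,
where $\circ$ is the entrywise product. This vanishes for $z=z'$, so $F$ vanishes
on the images of $X'$. The coefficient of $c_ic_j$ is
$\pm(z_i'-z_j')(z_l'z_r-z_r'z_l)$, and the $z_i'$ are distinct. Thus $q\ne0$
whenever the two six-point shapes differ.

If $X$ and $X'$ have different PS, at most one six-point subset has the same PS
in both, since two such subsets share a frame. Choose three labels $j$ whose
omission gives polynomials $F_j$ with numerators $q_j\ne0$. The nine components
of the $F_j\tilde y_j$ annihilate $V_{X'}$. They are independent on $V_X$: an
identity $\sum_jq_j(c)u_j^\top Px_j=0$ forces $u_j=0$, because for a generic
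fixed projective center the three vectors $Px_j$ can be any basis of $\R^3$. Each
competing PS therefore confines $\tau$ to codimension at least nine. The
competitors form a semialgebraic family of dimension six.

(b) Normalize the $7\times4$ matrix $\mathbf X$ with rows $x_j^\top$ to have last
column $\mathbf1$. Let the three columns of $Z$ span $\ker\mathbf X^\top$; any
three rows of $Z$ are independent. Let $W$ be diagonal, with four positive
entries and three sufficiently small negative entries. Then
$\Omega=(\mathbf X^\top W\mathbf X)^{-1}$ and
$\Omega'=-(Z^\top W^{-1}Z)^{-1}$ are positive definite. Decomposing $\R^7$
orthogonally with respect to $W$ gives
\[
 \mathbf X\Omega\mathbf X^\top-(W^{-1}Z)\Omega'(W^{-1}Z)^\top=W^{-1}.
\]
The rows of $\mathbf X'=(W^{-1}Z,\mathbf1)$ are proportional to $(Z_j,W_{jj})$.
For generic $W$ they form an object, whose PS varies with $W_{77}$ and can thus
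be made different from that of $X$.

Use cameras with third row $(0,0,0,1)$ and two independent centered normal rows.
Take their covariance to be $\Omega+e_4e_4^\top$ for $X$ and
$\operatorname{diag}(\Omega',1)$ for $X'$. The centers fill a plane, so the laws
are noncritical. Add normal errors with variances $b$ and $b+W_{jj}^{-1}$
respectively, for large $b$. The two centered Gaussian laws of $Y$ coincide.
\end{proof}

\section{Discussion}
For a regular object, centered noise does not reduce the set of camera designs
from which the shape can be recovered, and it does not change the parametric
rate. Theorems~\ref{thm:no} and~\ref{thm:main} also give a precise sense in which
the oriented model is statistically stronger than the classical one. The two
models have the same polynomial constraints. Only the oriented model has the
positive weight in Theorem~\ref{thm:repro}, which prevents violations of those
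constraints from canceling across photographs.

Several limitations remain. The number 41 is not claimed to be optimal, although
Proposition~\ref{prop:seven} shows that seven is too few for a statement about
all noncritical camera laws. The constant $\kappa$ is not explicit, the
finite-sample test is conservative, and we do not address efficient computation
with the large tensors involved. Systematic annotation bias is excluded by the
centering assumption. Finally, the procedures require image coordinates, so they
cannot be applied to the 3D reconstructions analyzed in \cite{APP}.

\end{document}
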